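# The Price of *spred*: Optimal Gradient Complexity of Solving $L_1$ by Reparametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

The *spred* method of Ziyin and Wang replaces an $L_1$ penalty on $V$ by weight decay on the factors of $V=U\odot W$, and creates no bad local minima. We determine what this replacement costs in gradient evaluations. We consider optimizers that combine past gradients linearly, keep their iterates bounded, and tolerate a polynomially small gradient noise. For smooth convex losses in high dimension, every such optimizer needs $\Omega(\epsilon^{-2/3})$ gradients to reach accuracy $\epsilon$, and a new algorithm attains this bound up to logarithms. The optimal rate after $T$ gradients is therefore $T^{-3/2}$, strictly between the $T^{-1}$ of gradient descent and the $T^{-2}$ available on the original problem. For nonconvex losses we prove a lower bound of $\Omega(\epsilon^{-5/2})$, against $O(\epsilon^{-2})$ on the original problem. For momentum methods with bounded learning rates, both lower bounds hold with exact gradients.

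## 1 Introduction

A reparametrization can preserve every minimum of a problem and still make the minima slower to find. Ziyin and Wang (2023) prove that

$$L(V)+2\kappa\|V\|_1\qquad\text{and}\qquad L(U\odot W)+\kappa(\|U\|^2+\|W\|^2)$$

have corresponding local minima for a general loss $L$. Their Theorem 3 adds that a variation $\delta V$ at a sparse point corresponds to a variation of order $|\delta V|^{1/2}$ in the factors. They infer that the second objective is no harder to optimize than the first, and propose to minimize it with a standard optimizer.

Their landscape results leave the speed of optimization open, and the square root suggests a cost. It turns a descent direction of slope $\gamma$ into a direction of negative curvature of order $\gamma$. A proximal method uses the slope in one step. A method that sees only the smooth objective must amplify that direction from a small initial component, which takes about $\gamma^{-1/2}$ steps even with momentum. The question is whether this cost is paid once, or once for each feature that enters the solution.

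We construct losses on which it is paid for each feature in turn. We also give an algorithm showing that, for convex losses, nothing worse can happen. Table 1 summarizes the results.

| | Convex loss, error $\epsilon$ | Nonconvex loss, $\epsilon$-stationarity |
|---|---|---|
| Original $L_1$ problem (known) | $\tilde O(\epsilon^{-1/2})$ | $O(\epsilon^{-2})$ |
| *spred*, best span method | $\tilde\Theta(\epsilon^{-2/3})$ | $\Omega(\epsilon^{-5/2})$ |
| *spred*, gradient descent | $\Omega(\epsilon^{-1})$ | $\Omega(\epsilon^{-3})$ |

*Table 1. Worst-case number of gradients in the setting of Section 3.1. A tilde hides powers of $\log(n/\epsilon)$, where $n$ is the dimension.*

## 2 Related Works

**Redundant Parametrization.** Hoff (2017) and Poon and Peyré (2021) analyze the product parametrization for linear models and convex losses. Ziyin and Wang (2023) treat general losses, and Kolb et al. (2023) extend the correspondence of minima to many other penalties. Levin et al. (2022) give a general theory of how a parametrization changes a landscape. These results describe critical points and do not count iterations.

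**Convergence Rates.** Gradient flow on squared variables is a mirror flow (Amid and Warmuth, 2020). Poon and Peyré (2022) use such a connection to prove dimension-free bounds for gradient descent on the objective studied here. The best global rates we know for Euclidean methods in this and related settings, without a growth condition, are of order $1/T$; see also Fatkhullin et al. (2024). Faster rates are known locally (Ouyang et al., 2024) and under a Polyak–Łojasiewicz condition (Zhang and Peyré, 2026). A recent preprint on lifted problems proves local acceleration and leaves a global $O(1/T^2)$ bound for its momentum method open (arXiv:2612.13456, Remark 5.15). For *spred*, we show that global acceleration is possible, but stops at $T^{-3/2}$ if the dependence on dimension is to be polylogarithmic.

Our algorithm borrows the idea of running Nesterov's method on proximal subproblems of an almost convex function (Carmon et al., 2018). Its analysis uses the entropy potential of mirror descent, and balances negative curvature against progress in the spirit of Carmon et al. (2017).

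**Lower Bounds.** Our losses are built on the chains of Nesterov (2004) and Carmon et al. (2020). Du et al. (2017) slow gradient descent with a sequence of saddles, but random perturbations remove that slowdown. Our bounds allow such perturbations. Simchowitz et al. (2018) prove that finding one eigenvector with gap $\gamma$ costs order $\gamma^{-1/2}\log n$ queries. One such problem, with gap $\epsilon$, gives only the exponent $1/2$. The new step here is to prevent a long sequence of such problems from being solved together.

## 3 Algorithm and Theory

We first define the optimizers, then state the lower bounds and the matching algorithm, and finally describe the hard losses. Proofs are in Appendix A.

### 3.1 Setting

Fix $2\kappa=1$ and write $L_{L1}(V)=L(V)+\|V\|_1$ for $V\in\mathbb R^n$. Every loss is assumed to satisfy

$$\|\nabla L(V)-\nabla L(V')\|_\infty\le\|V-V'\|_1. \tag{1}$$

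For $L(V)=\frac12\|XV-y\|^2$, this says that the columns of $X$ have norm at most one. We use two classes of losses.

- $\mathcal C_n$ contains the convex losses for which $L_{L1}$ has a minimizer $V^*$ with $\|V^*\|_1\le1$.
- $\mathcal N_n$ contains the possibly nonconvex losses with $L_{L1}(0)-\inf L_{L1}\le1$.

Put $p=(U+W)/2$, $q=(U-W)/2$, $\theta=(p,q)$ and $d=2n$. This change of variables is a scaled orthogonal map. With squares taken entrywise, $V=p^2-q^2$ and the *spred* objective is

$$F(\theta)=L(p^2-q^2)+\|\theta\|^2 .$$

At a query $\theta_t$, the optimizer receives

$$\hat g_t=\nabla F(\theta_t)+\nu\xi_t ,$$

where $\nu\in[0,1]$ and the $\xi_t\sim N(0,I/d)$ are independent. Thus $\nu$ is the size of the whole noise vector. A **span method** queries points of the form

$$\theta_t=b_t+\sum_{s<t}a_{ts}\hat g_s . \tag{2}$$

Each half of $b_t$ is a linear combination of the all-ones vector and vectors $\omega_0,\dots,\omega_{2t+1}\sim N(0,I_n)$, which are independent of each other and of the noise. This allows constant or Gaussian initialization and deliberate perturbations. All scalar coefficients are arbitrary and may be chosen with full knowledge of $L$. We write $V_t$ for the weights represented by $\theta_t$, and count the output as a query.

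The lower bounds hold in each of the following cases. Here $\eta\ge1$ is a fixed number on which constants may depend.

- **(N)** The noise level is positive and the coefficients are unrestricted. This covers L-BFGS, conjugate gradients, and any momentum, restart or line-search rule.
- **(M)** The noise may be zero, and $|a_{ts}|\le\eta(t-s)$. This covers heavy-ball and Nesterov momentum with any schedule of momenta in $[0,1]$ and learning rates at most $\eta/2$.
- **(G)** The noise may be zero, and $|a_{ts}|\le\eta$. This covers plain and perturbed gradient descent with learning rates at most $\eta$.

### 3.2 Lower Bounds

**Theorem 1.** *In each of the three cases there are constants $c,C>0$ with the following property. Let $0<\epsilon\le c$, $B\ge1$ and $n\ge(B/\epsilon)^C$. In case (N), also let $n\ge\nu^{-C}$. Then there is $L\in\mathcal C_n$ such that, with probability at least $0.99$, every run of a span method that stays in $\|\theta\|\le B$ satisfies*

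$$L_{L1}(V_t)-\min L_{L1}>\epsilon\qquad\text{for all }t\le c\,\epsilon^{-2/3}\log n .$$

*In case (G), this holds for all $t\le c\,\epsilon^{-1}\log n$.*

For example, the noise may be $\epsilon^{100}$ and the allowed radius $\epsilon^{-100}$, and the dimension is still polynomial in $1/\epsilon$.

The same oracle permits a faster rate if the optimizer undoes the reparametrization. Query $p=(V_++1/d)^{1/2}$ and $q=(V_-+1/d)^{1/2}$, and divide the first half of the answer entrywise by $2p$. With high probability this gives $\mathbf 1+\nabla L(V)$ up to an $\ell_\infty$ error $\tilde O(\nu)$. The entropic accelerated method of Nesterov (2005) then needs $O(\sqrt{\log n/\epsilon})$ gradients, and it tolerates errors of order $\epsilon$ (d'Aspremont, 2008).

For nonconvex losses, we measure stationarity by the decrease that one proximal step guarantees:

$$\mathcal G(V)=\max_{\Delta}\Big\{\|V\|_1-\|V+\Delta\|_1-\langle\nabla L(V),\Delta\rangle-\tfrac12\|\Delta\|_1^2\Big\}.$$

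Call $V$ **$\epsilon$-stationary** if $\mathcal G(V)\le\epsilon^2$. This holds whenever $L_{L1}$ has a subgradient of $\ell_\infty$ norm at most $\epsilon$, and it does not require exact zeros in $V$. By (1), moving by the maximizing $\Delta$ lowers $L_{L1}$ by at least $\mathcal G(V)$. Starting from zero, this proximal method finds an $\epsilon$-stationary point of any $L\in\mathcal N_n$ within $\epsilon^{-2}$ steps.

**Theorem 2.** *Under the assumptions of Theorem 1, there is $L\in\mathcal N_n$ such that, with probability at least $0.99$, no run of a span method that stays in $\|\theta\|\le B$ reaches an $\epsilon$-stationary $V_t$ with $t\le c\,\epsilon^{-5/2}\log n$. In case (G), this holds for $t\le c\,\epsilon^{-3}\log n$.*

Both theorems remain true if any entries of $V_t$ are pruned to zero afterwards.

### 3.3 A Matching Algorithm

Define

$$H(\theta)=F(\theta)+\tfrac12(\|\theta\|^2-1)_+^2 .$$

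For $L\in\mathcal C_n$, the extra term does not change the optimal value. Its gradient is a multiple of $\theta$, so a span method can use $\nabla H$. Below, $C_1,C_2,C_3$ are sufficiently large absolute constants.

> **Algorithm 1: accelerated *spred***
>
> Set $\ell=\log(n/\epsilon)$, $\mu=(\epsilon/\ell)^2$, $m=\lceil C_2\ell\rceil$, $\rho_0=3600$ and $\hat z_0=\mathbf 1/\sqrt d$.
>
> For $k=0,1,\dots$:
>
> 1. Set $\bar z_k=\hat z_k+\mu\hat z_0$.
> 2. Starting at $\bar z_k$, run $\lceil C_3\ell/\sqrt{\rho_k}\rceil$ steps of Nesterov's method (12) on $H(\theta)+\rho_k\|\theta-\bar z_k\|^2$. Call the result $\hat z_{k+1}$.
> 3. Set $s_k=\big(H(\hat z_k)-H(\hat z_{k+1})+C_1\mu\big)_+^{1/2}$ and $\rho_{k+1}=\min\{\rho_0,\ (1-1/m)\rho_k+600s_k\}$.
>
> Output the weights $V$ represented by the $\hat z_k$ with the smallest value of $H$.

**Theorem 3.** *Let $L\in\mathcal C_n$, let $\epsilon$ be smaller than an absolute constant, and let $0\le\nu\le(\epsilon/\ell)^{12}$. Algorithm 1 is a span method. With probability at least $0.99$, it reaches $L_{L1}(V)-\min L_{L1}\le\epsilon$ after*

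$$O\big(\epsilon^{-2/3}\log^4(n/\epsilon)\big)$$

*evaluations of the noisy gradient and of $F$, all at points of norm at most $10$.*

The two bounds apply together. Take $\nu=\epsilon^{13}$, $B=10$, and $n$ a sufficiently large fixed power of $1/\epsilon$. Theorems 1 and 3 then give the complexity $\tilde\Theta(\epsilon^{-2/3})$.

The rule in step 3 keeps each subproblem effectively convex. Negative curvature comes from coordinates that would lower the loss by growing. If it stayed comparable to $\rho_k$ for $m$ rounds, one such coordinate would become larger than the sublevel set allows. It can also appear suddenly, but only when the objective drops, and then step 3 raises $\rho_k$.

### 3.4 Examples

Both hard losses use one template. It has a length $k$, a scale $\gamma\le1/16$, and a delay

$$m=\Big\lfloor\frac{\log n}{100\sqrt{\eta\gamma}}\Big\rfloor\ \text{ in cases (N) and (M)},\qquad m=\Big\lfloor\frac{\log n}{100\,\eta\gamma}\Big\rfloor\ \text{ in case (G)}.$$

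These uses of $k$ and $m$ are separate from those in Algorithm 1. Let $\mathcal D$ consist of $2m^2+1$ equally spaced points of $[4\gamma,1]$, including the endpoints. Put $M=\lfloor(n-k)/(2k|\mathcal D|+1)\rfloor$.

Each coordinate $i$ of $V$ has a *cost* $D_i$. For $j=1,\dots,k$, block $j$ contains:

- one *signal* coordinate $x_j$, of cost $0$;
- for each $D\in\mathcal D$, $M$ *decoys* and $M$ *anti-decoys*, all of cost $D$.

The remaining coordinates, at least $M$ of them, are *idle* and have cost $0$. Let $w_j$ be the sum of the decoys of block $j$ minus the sum of its anti-decoys. For a constant $x_0$, define

$$L(V)=\sum_{i=1}^n(D_i-1)V_i+\sum_{j=1}^k\phi(x_{j-1},\,x_j+w_j). \tag{3}$$

We call the $j$-th term of the second sum *link $j$*. We require

$$|\partial_b\phi(a,b)|\le\gamma\ \text{ everywhere},\qquad \nabla\phi(a,b)=0\ \text{ if }a\le\gamma/2\text{ and }|b|\le\gamma/2. \tag{4}$$

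The idle coordinates prevent a bounded optimizer from enlarging all signals at once. The decoys respond to link $j$ exactly as $x_j$ does, so only their cost distinguishes them from it. They do not appear in link $j+1$ and cannot activate it. The anti-decoys keep $w_j$ near zero until link $j$ becomes active.

**Example 1** (convex). Let $\psi$ be the Huberized hinge, with $\psi(0)=0$ and $\psi'(r)=\min\{r_+,\gamma\}$. Take

$$\phi(a,b)=\tfrac12\psi(a-b-\gamma),\qquad k=\lfloor(64\epsilon)^{-1/3}\rfloor,\qquad\gamma=\frac1{2k^2},\qquad x_0=2k\gamma .$$

There are about $\epsilon^{-1/3}$ signals, and each takes about $\epsilon^{-1/3}\log n$ steps to activate.

**Example 2** (nonconvex). Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\sigma(r)=1/(1+e^{-r})$. Take

$$\phi(a,b)=-c_0\gamma^2\,\Psi(a/\gamma)\,\sigma(b/\gamma),\qquad\gamma=20\epsilon/c_0,\qquad k=\lfloor\gamma^{-2}\rfloor,\qquad x_0=\gamma .$$

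The absolute constant $c_0\in(0,1]$ is chosen so that the first partial derivatives of $\phi$ are bounded by $\gamma/2$ and the second by $1/4$.

## 4 Discussion

The *spred* objective has the same minima as the $L_1$ problem, but span methods need polynomially more gradients to find them. For convex losses, the best possible rate is $T^{-3/2}$ up to logarithms.

The lower bounds have limits. They do not cover Adam or other methods that rescale coordinates separately. The radius $B$ must be at most a small power of $n$, so initializations with every entry of order one are excluded. Case (N) uses the noise in an essential way, because noise keeps restoring decoys that the optimizer has removed. We do not determine the complexity of unrestricted span methods with exact gradients, or that of the squared loss. We also do not know whether the nonconvex exponent $5/2$ is tight.

## Appendix A: Proof

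### A.1 Proof of Theorem 1

Both lower bounds follow from one lemma about the template.

**Lemma 1.** *Let $L$ be given by (3) and satisfy (4). Suppose that $k$, $1/\gamma$, $B$ and, in case (N), $1/\nu$ are at most $n^{0.001}$, and that $n$ exceeds a constant depending on $\eta$. With probability at least $0.99$, every run that stays in $\|\theta\|\le B$ has $x_k\le\gamma/2$ at all times $t<km$.*

*Proof.* Put $T=km$. For large $n$ we have $1\le m\le n^{0.002}$, $|\mathcal D|\le3n^{0.004}$ and $M\ge n^{0.99}$.

*Step 1: a linear representation of the run.* The gradient of $F$ is

$$\partial_{p_i}F=2(1+\partial_iL)\,p_i,\qquad\partial_{q_i}F=2(1-\partial_iL)\,q_i .$$

Fix a run and one scalar parameter $p_i$ or $q_i$. Let $y\in\mathbb R^T$ list its values at times $0,\dots,T-1$. Let $\Lambda$ be the diagonal matrix of its *multipliers* $2(1\pm\partial_iL(V_t))$. The matrix $A=(a_{ts})$ is strictly lower triangular.

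Let $\zeta\in\mathbb R^J$, with $J=3T+1$, list the number $1$, the $i$-th entries of $\omega_0,\dots,\omega_{2T-1}$, and this parameter's entries of $\sqrt d\,\xi_0,\dots,\sqrt d\,\xi_{T-1}$. Equation (2) reads $y=Z\zeta+A\Lambda y$. Here $Z$ is one matrix for all $p$-parameters and another for all $q$-parameters. In both cases its last $T$ columns are $\nu A/\sqrt d$. Thus

$$y=R(\Lambda)Z\zeta,\qquad R(\Lambda)=(I-A\Lambda)^{-1}.$$

We call row $t$ of $R(\Lambda)Z$ the *row of the parameter at time $t$*. It involves only multipliers at times before $t$. This representation is an identity along the realized run, so it holds however the coefficients were chosen.

*Step 2: an event that does not involve the optimizer.* Group the decoys by block and cost, and likewise the anti-decoys. Choose $M$ idle coordinates as one more group. The $p$-parameters of a group form a *class*, and so do its $q$-parameters. All members of a class have the same multipliers.

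Consider the event that every class satisfies

$$\Big\|\frac1M\sum_{\text{class}}\zeta\zeta^\top-I\Big\|_{\rm op}\le M^{-1/4},$$

and that each of the $2k$ signal parameters has $\|\zeta\|^2\le M^{1/4}$. Within a class the vectors $\zeta$ are independent, $\mathbb E\zeta\zeta^\top=I$, and each entry of $\zeta\zeta^\top$ has variance at most $2$. By Markov's inequality, applied to the squared Frobenius norm and to $\|\zeta\|^2$, the event fails with probability at most

$$2(2k|\mathcal D|+1)\cdot2J^2M^{-1/2}+2kJM^{-1/4}\le0.01 .$$

Assume the event holds. If a class has row $r$ at time $t$, the sum of squares of its parameters lies within $M^{3/4}\|r\|^2$ of $M\|r\|^2$. Since $\|\theta_t\|\le B$,

$$\|r\|^2\le2B^2/M. \tag{5}$$

*Step 3: induction on time.* Let $t_j=(j-1)m$. Call link $j$ *off* if $\nabla\phi$ vanishes at its arguments. We prove the following statements by induction on $t<T$:

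1. If $t<t_j$, then link $j$ is off at time $t$.
2. If $t<t_{j+1}$, then $x_j\le\gamma/2$ at time $t$.

Assume both hold at all earlier times.

First let $t<t_j$. Link $j$, and link $j+1$ if it exists, have always been off. The two parameters of $x_j$ therefore have the same rows as the corresponding idle classes. Decoys and anti-decoys of equal cost in block $j$ also have the same rows. By Step 2,

$$|x_j+w_j|\le2B^2M^{-3/4}+8|\mathcal D|B^2M^{-1/4}\le\gamma/2. \tag{6}$$

Now let $t<t_{j+1}$. Let $u_s$ be the value of $\partial_b\phi$ in link $j$ at time $s$. For $s<t$ we have $|u_s|\le\gamma$, and $u_s=0$ if also $s<t_j$. Define

$$\Lambda_D=2\operatorname{diag}(D+u_s),\qquad G(D)=R(\Lambda_D)A=\sum_{r\ge0}(A\Lambda_D)^rA .$$

The $p$-parameters of the decoys of cost $D$ in block $j$ have multipliers $\Lambda_D$. Since link $j+1$ has been off or is absent, the $p$-parameter of $x_j$ has multipliers $\Lambda_0$ at all times before $t$.

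Idle $p$-parameters have multiplier zero, so (5) bounds every row $Z_s$ of the matrix $Z$ for $p$-parameters. The identity $R(\Lambda_0)=I+G(0)\Lambda_0$ shows that the row of the signal's $p$-parameter is

$$Z_t+\sum_{t_j\le s<t}2u_s\,G_{ts}(0)\,Z_s .$$

Every term has $t-s<m$. Step 4 proves that

$$|G_{ts}(0)|\le n^{0.1}\qquad\text{for }0<t-s<m. \tag{7}$$

As $x_j$ is at most the square of its $p$-parameter,

$$x_j\le(1+2\gamma mn^{0.1})^2\cdot\frac{2B^2}{M}\cdot M^{1/4}\le\gamma/2 .$$

This proves statement 2. Statement 1 follows from (4), (6), and statement 2 for $j-1$.

*Step 4: proof of (7).* Consider case (N). The function $\pi(D)=G_{ts}(D)$ is a polynomial of degree less than $m$, because $A$ is strictly lower triangular. For each $D\in\mathcal D$, the number $\nu\pi(D)/\sqrt d$ is an entry of the row of a decoy class. Hence (5) gives

$$\max_{D\in\mathcal D}|\pi(D)|\le(B/\nu)\sqrt{2d/M}\le2n^{0.007}.$$

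We use two classical inequalities for polynomials of degree at most $m$ on $I=[4\gamma,1]$ (Rivlin, 1990). With $\|\cdot\|_I$ the maximum norm, they are Markov's derivative bound and Chebyshev's growth bound:

$$\|\pi'\|_I\le\frac{2m^2}{|I|}\|\pi\|_I,\qquad|\pi(0)|\le\Big(\frac{1+2\sqrt\gamma}{1-2\sqrt\gamma}\Big)^m\|\pi\|_I .$$

Every point of $I$ is within $|I|/(4m^2)$ of $\mathcal D$, so the first gives $\|\pi\|_I\le2\max_{\mathcal D}|\pi|$. The second then gives

$$|\pi(0)|\le4n^{0.007}e^{6m\sqrt\gamma}\le4n^{0.067}\le n^{0.1}.$$

In the other two cases, we bound the series for $G(0)$ entrywise, using $|2u_s|\le2\gamma$. Put $h=t-s$. In case (M), the $(r+1)$-fold convolution of the sequence $1,2,3,\dots$, indexed from $1$, has value $\binom{h+r}{2r+1}\le h^{2r+1}/(2r+1)!$ at $h$. Therefore

$$|G_{ts}(0)|\le\sum_{r\ge0}\eta^{r+1}(2\gamma)^r\frac{h^{2r+1}}{(2r+1)!}\le\eta m\,e^{m\sqrt{2\eta\gamma}}\le n^{0.1}.$$

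In case (G),

$$|G_{ts}(0)|\le\sum_{r\ge0}\eta^{r+1}(2\gamma)^r\binom{h-1}{r}\le\eta e^{2\eta\gamma m}\le n^{0.1}.$$

This proves (7). Statement 2 with $j=k$ is the lemma. $\square$

*Proof of Theorem 1.* Use Example 1. The loss is convex and satisfies (4). Each coordinate appears in at most two of the residuals

$$r_j=x_{j-1}-x_j-w_j-\gamma,$$

with coefficient $\pm1$. Since $\psi'$ is $1$-Lipschitz, (1) holds.

We have $(D_i-1)V_i+|V_i|\ge D_i|V_i|$, so $L_{L1}\ge0$. The value $0$ is attained by $x_j=(2k-j)\gamma$ with all other coordinates zero. This point has $\ell_1$ norm at most $2k^2\gamma=1$. Thus $L\in\mathcal C_n$.

Let $V$ be any point with $x_k\le\gamma/2$. Then $\sum_jr_j\ge(k-\frac12)\gamma-\sum_jw_j$. Using $\psi(r)\ge\gamma r-\gamma^2/2$, we obtain

$$L_{L1}(V)\ge4\gamma\sum_j|w_j|+\frac\gamma2\sum_jr_j-\frac{k\gamma^2}4\ge\frac{(k-1)\gamma^2}4\ge\frac1{32k^3}>\epsilon .$$

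For large $C$ and small $c$, Lemma 1 applies. Finally, $km=\Theta(\epsilon^{-2/3}\log n)$ in cases (N) and (M), and $km=\Theta(\epsilon^{-1}\log n)$ in case (G). $\square$

### A.2 Proof of Theorem 2

Use Example 2. The choices of $\Psi$ and $c_0$ give (1) and (4). Also $L_{L1}(0)\le0$ and $L_{L1}\ge-k\gamma^2\ge-1$, so $L\in\mathcal N_n$.

Let $V$ be any point with $x_k\le\gamma/2$. Take the first $j\ge1$ with $x_j<\gamma$, so that $\Psi(x_{j-1}/\gamma)=1$. The links contribute at most $\gamma$ in absolute value to any partial derivative of $L$. There are three possibilities.

- Suppose $|w_j|\ge\gamma$. Shrink the decoys and anti-decoys of block $j$ toward zero by a total $\ell_1$ distance $\gamma$. Each has cost at least $4\gamma$, so the first-order gain is at least $3\gamma$ per unit distance. Hence $\mathcal G(V)\ge3\gamma^2-\gamma^2/2$.
- Suppose $x_j\le-\gamma$. Increasing $x_j$ by $\gamma$ gains at least $2-\gamma$ per unit distance, and the same bound holds.
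- Otherwise $|x_j+w_j|\le2\gamma$. We have $\sigma'\ge1/10$ on $[-2,2]$, and link $j+1$ is nonincreasing in $x_j$. Hence $1+\partial_{x_j}L\le-c_0\gamma/10=-2\epsilon$. Increasing $x_j$ by $2\epsilon$ shows that $\mathcal G(V)\ge2\epsilon^2$.

In every case $V$ is not $\epsilon$-stationary. Now apply Lemma 1. Here $km=\Theta(\epsilon^{-5/2}\log n)$ in cases (N) and (M), and $km=\Theta(\epsilon^{-3}\log n)$ in case (G). $\square$

### A.3 Proof of Theorem 3

All implied constants in this subsection are absolute, and $\epsilon$ is small relative to them. For $x=(x',x'')\in\mathbb R^d$, put

$$f(x)=L(x'-x'')+\mathbf 1^\top x+\tfrac12(\mathbf 1^\top x-1)_+^2 .$$

This function is convex, and its gradient is $2$-Lipschitz from $\ell_1$ to $\ell_\infty$. We have $H(\theta)=f(\theta^2)\ge L_{L1}(p^2-q^2)$. The point $x^*=(V^*_+,V^*_-)$ satisfies $\|x^*\|_1\le1$ and $f(x^*)=\min L_{L1}=:f^*$. Define

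$$g(\theta)=\nabla f(\theta^2),\qquad\delta(\theta)=\max\{0,-\min_ig_i(\theta)\},$$

so that $\nabla H(\theta)=2\theta\odot g(\theta)$.

Optimality gives $\|\nabla L(V^*)\|_\infty\le1$, and hence $\|g(\theta)\|_\infty\le4+2\|\theta\|^2$. Convexity then gives $H(\hat z_0)-f^*\le12$. Since $H(\theta)-f^*\ge\frac12(\|\theta\|^2-1)_+^2$,

$$H(\theta)-f^*\le13\quad\Longrightarrow\quad\|\theta\|^2\le7,\quad\|g(\theta)\|_\infty\le18,\quad\|\nabla H(\theta)\|\le108. \tag{8}$$

We use the standard inequality for a convex function with $2$-Lipschitz gradient:

$$f(\tilde x)\ge f(x)+\langle\nabla f(x),\tilde x-x\rangle+\tfrac14\|\nabla f(\tilde x)-\nabla f(x)\|_\infty^2 .$$

Put $w=\theta'-\theta$. Since $\theta'^2-\theta^2=2\theta\odot w+w^2$,

$$H(\theta')\ge H(\theta)+\langle\nabla H(\theta),w\rangle+\langle g(\theta),w^2\rangle+\tfrac14\|g(\theta')-g(\theta)\|_\infty^2. \tag{9}$$

With $b=\|g(\theta')-g(\theta)\|_\infty$, we have $\langle g(\theta),w^2\rangle\ge-(\delta(\theta')+b)\|w\|^2$. Minimizing over $b$ gives

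$$H(\theta')\ge H(\theta)+\langle\nabla H(\theta),w\rangle-\delta(\theta')\|w\|^2-\|w\|^4. \tag{10}$$

Inequality (10) needs control of $\delta$ only at the comparison point $\theta'$, and not at the point where the gradient is evaluated.

For $\rho\le\rho_0$ and $\|\bar z\|\le4$, consider

$$P(\theta)=H(\theta)+\rho\|\theta-\bar z\|^2. \tag{11}$$

Fix an absolute constant $\beta\ge1$ that bounds $\|\nabla P\|$, the Lipschitz constant of $\nabla P$, and $2(\|g\|_\infty+\rho_0)$ on the ball of radius $10$. Put $a=\sqrt{\rho/\beta}$ and $u_0=v_0=\bar z$. Nesterov's method with gradient errors $e_t$ is

$$y_t=\frac{u_t+av_t}{1+a},\qquad u_{t+1}=y_t-\frac{\nabla P(y_t)+e_t}{\beta},\qquad v_{t+1}=(1-a)v_t+ay_t-\frac a\rho\big(\nabla P(y_t)+e_t\big). \tag{12}$$

Its result is the last $u_t$. These updates are linear combinations of earlier points and oracle answers, so Algorithm 1 is a span method.

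**Lemma 2.** *Let $\mu\le\rho\le\rho_0$, $\|\bar z\|\le4$, and $\bar z_i\ge\mu/\sqrt d$ for all $i$. Suppose*

$$\delta(\bar z)\le\rho/8,\qquad\|\nabla H(\bar z)\|\le\rho^{3/2}/100,\qquad\|e_t\|_\infty\le\mu^5/\sqrt d .$$

*Let $z$ be a global minimizer of $P$. Then $\delta(z)\le\rho/4$ and*

$$z_i=\frac{\bar z_i}{1+g_i(z)/\rho}>0. \tag{13}$$

*All points of (12) have norm at most $7$. After $N=\lceil C_3\ell/\sqrt\rho\rceil$ steps, $|u_{N,i}-z_i|\le\mu z_i$ for every $i$.*

*Proof.* Put $\tau=\rho/100$. By (9) and the bound $\|\nabla H(\bar z)\|\,r\le\tau^2+\rho r^2/4$, every $\theta$ satisfies

$$P(\theta)-P(\bar z)\ge-\tau^2+\tfrac\rho2\|\theta-\bar z\|^2+\tfrac14\|g(\theta)-g(\bar z)\|_\infty^2. \tag{14}$$

Taking $\theta=z$ gives $\delta(z)\le\rho/8+2\tau\le\rho/4$. The equation $\nabla P(z)=0$ then gives (13).

Define

$$E_t=P(u_t)-P(z)+\tfrac\rho2\|v_t-z\|^2 .$$

By (14), $E_0\le\tau^2$. Suppose $E_t\le2\tau^2$. Then (14) gives $\delta(u_t)\le\rho/8+\sqrt{12}\,\tau\le\rho/4$. Together with the bound on $\|v_t-z\|$, it also places $u_t,v_t,y_t,z$ within $4\tau/\sqrt\rho=\sqrt\rho/25$ of $\bar z$. In particular, their norms are at most $7$. By (10),

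$$P(\theta')\ge P(\theta)+\langle\nabla P(\theta),\theta'-\theta\rangle+\tfrac\rho2\|\theta'-\theta\|^2\qquad\text{for }\theta'\in\{u_t,z\},\ \theta\in\{y_t,z\}. \tag{15}$$

First suppose $e_t=0$, and write $\nabla=\nabla P(y_t)$. Smoothness gives $P(u_{t+1})\le P(y_t)-\|\nabla\|^2/(2\beta)$. Expanding the square and using $a(v_t-y_t)=y_t-u_t$ gives

$$\tfrac\rho2\|v_{t+1}-z\|^2\le(1-a)\tfrac\rho2\|v_t-z\|^2+a\tfrac\rho2\|y_t-z\|^2+a\langle\nabla,z-y_t\rangle+(1-a)\langle\nabla,u_t-y_t\rangle+\frac{\|\nabla\|^2}{2\beta}.$$

Adding these inequalities and applying (15) yields $E_{t+1}\le(1-a)E_t$.

Now allow an error. On the ball of radius $9$, a gradient step shows that $\|\nabla P\|^2\le2\beta(P-P(z))$. Thus $\sqrt{P-P(z)}$ is $\sqrt{\beta/2}$-Lipschitz there. The error changes each of $\sqrt{P(u_{t+1})-P(z)}$ and $\sqrt{\rho/2}\,\|v_{t+1}-z\|$ by at most $\|e_t\|/\sqrt{2\beta}$. Therefore

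$$\sqrt{E_{t+1}}\le(1-a/2)\sqrt{E_t}+\|e_t\|/\sqrt\beta. \tag{16}$$

By induction, $\sqrt{E_t}\le(1-a/2)^t\tau+2\mu^5/\sqrt\rho\le\sqrt2\,\tau$ for all $t$.

It remains to obtain relative accuracy in each coordinate. By (15), both $u_t$ and $v_t$ are within $\sqrt{2E_t/\rho}$ of $z$. After $O(\ell/\sqrt\rho)$ steps, and at all later steps, we therefore have $\|y_t-z\|=O(\mu^4)$ and $\|g(y_t)-g(z)\|_\infty=O(\mu^4)$.

From then on, coordinate $i$ follows (12) for the scalar quadratic

$$P_i(r)=g_i(z)r^2+\rho(r-\bar z_i)^2,$$

with gradient error at most $O(\mu^4)|y_{t,i}|+\mu^5/\sqrt d$. This quadratic has minimizer $z_i$ and curvature in $[\rho,\beta]$, so (16) applies to its own potential $E^i_t$. We have $|y_{t,i}|\le z_i+\sqrt{2E^i_t/\rho}$, and (13) gives $z_i=\Omega(\mu^2/\sqrt d)$. Hence

$$\sqrt{E^i_{t+1}}\le(1-a/4)\sqrt{E^i_t}+O(\mu^3z_i).$$

Initially $E^i_t=O(1)$. After a further $O(\ell/\sqrt\rho)$ steps, and at all later steps, $|u_{t,i}-z_i|=O(\mu^3z_i/\rho)\le\mu z_i$. $\square$

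*Proof of Theorem 3.* Since $\nu\le\mu^6$, the first $\mu^{-2}$ noise vectors satisfy the bound in Lemma 2, except with probability at most $2d\mu^{-2}e^{-1/(2\mu^2)}\le0.01$. Assume they do.

Let $z_0=\hat z_0$, and let $z_{k+1}$ be an exact minimizer in round $k$. Put $\Delta_k=H(z_k)-f^*$. Let $K$ be the first index with $\Delta_K\le\epsilon/2$, or $\lfloor\ell^2\epsilon^{-3/2}\rfloor$ if that is smaller. Thus $K\mu\le\sqrt\epsilon$. We show below that $\rho_k\ge\epsilon/2$ for $k<K$, so these rounds use fewer than $\mu^{-2}$ gradients. Step 3 of the algorithm always gives $\rho_{k+1}\ge\rho_k/2$.

*Step 1: Lemma 2 applies in every round.* We prove by induction that, for $k\le K$,

$$\Delta_k\le13,\qquad z_{k,i}>0,\qquad|\hat z_{k,i}-z_{k,i}|\le\mu z_{k,i}, \tag{17}$$

$$\delta(z_k)\le\rho_k/10,\qquad\|\nabla H(z_k)\|\le\rho_k^{3/2}/200. \tag{18}$$

Whenever $\rho_k=\rho_0$ and $\Delta_k\le13$, (8) gives (18), and even $\delta(z_k)\le\rho_k/200$. This covers $k=0$.

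Assume the claims through some $k<K$. By convexity,

$$\epsilon/2<\Delta_k\le\langle g(z_k),z_k^2-x^*\rangle\le\tfrac12\|\nabla H(z_k)\|\,\|z_k\|+\delta(z_k)\le\rho_k .$$

Also $\|\bar z_k-z_k\|=O(\mu)$ and $\mu\le\epsilon^2$. So (18) implies the hypotheses of Lemma 2 at $\bar z_k$. Since $\Delta_{k+1}\le\Delta_k+O(\mu)$ in each round and $K\mu\le\sqrt\epsilon$, we get (17) for $k+1$.

Apply (9) with $\theta=z_{k+1}$ and $\theta'=\bar z_k$. We have $\nabla H(z_{k+1})=2\rho_k(\bar z_k-z_{k+1})$ and $\delta(z_{k+1})\le\rho_k/4$, so

$$H(\bar z_k)-H(z_{k+1})\ge\rho_k\|\bar z_k-z_{k+1}\|^2+\tfrac14\|g(\bar z_k)-g(z_{k+1})\|_\infty^2 .$$

For sufficiently large $C_1$,

$$H(\bar z_k)-H(z_{k+1})+\mu\le s_k^2\le\Delta_k-\Delta_{k+1}+O(\mu). \tag{19}$$

It follows that

$$\|\nabla H(z_{k+1})\|\le2\sqrt{\rho_k}\,s_k,\qquad\|g(z_{k+1})-g(z_k)\|_\infty\le3s_k. \tag{20}$$

If $\rho_{k+1}<\rho_0$, then $s_k\le\rho_{k+1}/600$, and (20) gives the gradient bound in (18).

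For the bound on $\delta$, fix $i$ and put $h_j=-g_i(z_j)/\rho_j$. For every $j\le k$,

$$h_{j+1}\le\max\Big\{\frac{h_j}{1-1/m},\ \frac1{200}\Big\}.$$

This was shown above when $\rho_{j+1}=\rho_0$. Otherwise it follows from

$$h_{j+1}\le\frac{h_j\rho_j+3s_j}{(1-1/m)\rho_j+600s_j}.$$

Suppose $h_{k+1}>1/10$. Iterating backward and using $(1-1/m)^m\ge1/4$ gives $h_j\ge1/40$ for $k+1-m\le j\le k+1$. These indices are all positive, because $h_0\le1/200$. By (13), at each of them

$$z_{j,i}=\frac{\bar z_{j-1,i}}{1-h_j\rho_j/\rho_{j-1}}\ge\frac{\bar z_{j-1,i}}{1-1/80}.$$

Every center satisfies $\bar z_{j,i}\ge\max\{(1-\mu)z_{j,i},\ \mu/\sqrt d\}$. Hence $z_{k+1,i}\ge1.01^m\mu/\sqrt d$, which contradicts (8) for large $C_2$. This completes the induction.

*Step 2: a bound on rounds with small $\rho_k$.* For $\theta$ with positive entries, define

$$\Phi(\theta)=\|\theta\|^2-\sum_ix_i^*\log\theta_i^2 .$$

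Put $r_i=g_i(z_{k+1})/\rho_k$, so that $\bar z_{k,i}=(1+r_i)z_{k+1,i}$. Then

$$\begin{aligned}\Phi(\bar z_k)-\Phi(z_{k+1})&=\sum_i\big[(2r_i+r_i^2)z_{k+1,i}^2-2x_i^*\log(1+r_i)\big]\\&\ge\frac2{\rho_k}\langle g(z_{k+1}),z_{k+1}^2-x^*\rangle\ge\frac{2\Delta_{k+1}}{\rho_k}\ge\frac{\Delta_{k+1}}{\rho_{k+1}}.\end{aligned}$$

Since $\bar z_k\ge(1-\mu)z_k$ entrywise and $\|\bar z_k-z_k\|=O(\mu)$, we have $\Phi(\bar z_k)\le\Phi(z_k)+O(\mu)$. Moreover $\Phi(z_0)\le1+\log d$ and $\Phi(z_K)\ge-\log7$. Summing gives

$$\sum_{k\le K}\frac{\Delta_k}{\rho_k}=O(\ell). \tag{21}$$

In particular, $K=O(\ell/\epsilon)$. This is below the cap in the definition of $K$, so $\Delta_K\le\epsilon/2$ and $H(\hat z_K)-f^*\le\epsilon$.

*Step 3: a bound on rounds with large $\rho_k$.* By convexity of the square,

$$\rho_{k+1}^2\le(1-1/m)\rho_k^2+600^2m\,s_k^2 .$$

Put $\lambda=1/(600^2m)$ and $Q_k=\Delta_k+\lambda\rho_k^2$. By (19),

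$$Q_{k+1}\le Q_k-(\lambda/m)\rho_k^2+O(\mu).$$

For $k<K$ we have $Q_k\ge\epsilon/2$, and therefore

$$\log\frac{Q_{k+1}}{Q_k}\le-\frac\lambda m\,\frac{\rho_k^2}{Q_k}+O(\mu/\epsilon).$$

Now $Q_0=O(1)$, $Q_K\ge\lambda\epsilon^2/16$ and $K\mu/\epsilon=O(1)$. Summing gives

$$\sum_{k<K}\frac{\rho_k^2}{Q_k}=O(\ell^3). \tag{22}$$

*Step 4: counting gradients.* Let $k<K$. If $\rho_k\le\Delta_k^{2/3}$, then

$$\rho_k^{-1/2}\le\Delta_k^{-2/3}\,\frac{\Delta_k}{\rho_k}.$$

Otherwise,

$$\rho_k^{-1/2}=\frac{\rho_k^2}{Q_k}\big(\Delta_k\rho_k^{-5/2}+\lambda\rho_k^{-1/2}\big)\le\frac{\rho_k^2}{Q_k}\big(\Delta_k^{-2/3}+\Delta_k^{-1/3}\big).$$

Since $\Delta_k>\epsilon/2$, (21) and (22) give $\sum_{k<K}\rho_k^{-1/2}=O(\epsilon^{-2/3}\ell^3)$. Round $k$ uses $O(\ell\rho_k^{-1/2})$ evaluations, so the total is $O(\epsilon^{-2/3}\ell^4)$. $\square$
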